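\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{test}{Test}

\title{On the Optimal Complexity of Stochastic Finite-Difference Methods\\ with Hidden Low-Dimensional Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many stochastic function evaluations are needed to find a point with $\|\nabla F\|^2\le\epsilon$ for a nonconvex expectation $F$ in $d$ variables. Common random numbers are available, but the random input is never revealed and its law is unknown. For smooth sample functions the best known bound is $\Oc(d\epsilon^{-3/2})$. We assume that the input ranges over a bounded set of fixed dimension $m\ge2$, and that the sample gradients and Hessians are Lipschitz in both the decision variable and the input. We give a polynomial-time central finite-difference method that learns to stratify the seeds from function values and needs $\Ot(d\epsilon^{-3/2+2/(m+2)})$ evaluations. For integer $m$ and $d\ge C\log(1/\epsilon)$, we prove a lower bound that matches this up to logarithms. It holds even for algorithms that know the law and choose the inputs freely, so on this class hidden seeds are as powerful in the worst case as any quadrature rule. If the dependence on the input is also uniformly analytic, $\Ot(\epsilon^{-1}+d^2\epsilon^{-3/4})$ evaluations suffice. The first term is optimal up to logarithms and involves $d$ only through them.
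\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\E[f(x,\zeta)],
\end{equation}
where $F$ is smooth, possibly nonconvex, and only values of $f$ can be computed. As with a black-box simulator, the user supplies a point and a seed. The seed determines the random input $\zeta$, which the user does not see, and it can be reused at other points. This is the common random number (CRN) setting. The goal is a point with $\|\nabla F(x)\|^2\le\epsilon$, and the cost is the number of evaluations of $f$. We quote all rates in this squared-norm convention.

Bollapragada and Karamanli \cite{BK} analyze five gradient estimators built from the central differences
\begin{equation}\label{eq:cd}
\frac{f(x+\nu u,\zeta)-f(x-\nu u,\zeta)}{2\nu}.
\end{equation}
They assume that every sample function has a Lipschitz gradient and Hessian, and they choose the sample size to meet a variance condition. Their best estimators need $\Oc(\epsilon^{-1})$ iterations and $\Oc(d\epsilon^{-2})$ evaluations, and they suggest that hybrid estimators could be more efficient. Recursive variance reduction lowers the count to $\Oc(d\epsilon^{-3/2})$ \cite{Fang,Ji}.

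These analyses use no relation between different sample functions. In a simulator, however, all of them come from one program, often with few random inputs, and nearby inputs give nearby functions. Stratification would exploit this if the inputs were visible. With hidden inputs of unknown law, even a single mean cannot be estimated faster than the Monte Carlo rate. We show that this obstacle disappears over a whole optimization run.

Suppose that the Lipschitz conditions of \cite{BK} hold jointly in $(x,\zeta)$, and that $\zeta$ ranges over a bounded set of dimension $m$. We treat $m$, the Lipschitz constants and the initial optimality gap as fixed, and we prove the following.
\begin{enumerate}
\item For $m\ge2$, a hybrid of coordinate and random-direction differences needs
\[
\Ot\bigl(d\,\epsilon^{-\frac32+\frac2{m+2}}\bigr)
\]
evaluations (Theorem~\ref{thm:upper}). It uses neither the inputs, their law, nor the metric between them.
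\item For integer $m\ge2$ and $d\ge C\log(1/\epsilon)$, this is optimal up to logarithms. The lower bound also covers algorithms that know the law and evaluate $f$ at inputs of their choice, such as quasi-Monte Carlo and sparse-grid methods (Theorem~\ref{thm:lower}).
\item If the gradient is uniformly analytic in $\zeta\in[0,1]^m$, then $\Ot(\epsilon^{-1}+d^2\epsilon^{-3/4})$ evaluations suffice (Theorem~\ref{thm:analytic}). For $d\le\epsilon^{-1/8}$, the whole optimization then costs as much as estimating one scalar mean, up to logarithms.
\end{enumerate}

The first method also relies on a variance test. When the test fails, the method keeps a few random directional differences as permanent \emph{probes}, and it regards two seeds as similar if all probes take similar values on them. Similar seeds serve as control variates for each other. They may have distant inputs, so the test may fail again later. The central step of the analysis shows that this happens rarely, whatever path the iterates follow.

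The rest of Section~\ref{sec:intro} covers earlier work and notation. Section~\ref{sec:prelim} states the assumptions and defines the estimator, Section~\ref{sec:theory} proves the results, and Section~\ref{sec:final} lists what remains open.

\subsection{Literature Review}
The $\Oc(d\epsilon^{-2})$ bound goes back to Ghadimi and Lan \cite{GL}. Adaptive sampling with CRN is developed for finite-difference methods in \cite{BKW,BK} and for trust-region methods in \cite{HSP,DSC}. Our outer iteration uses recursive gradient differences as in \cite{Fang,Ji}, at nested time scales as in \cite{ZXG}.

Lower bounds for stochastic gradient oracles are given in \cite{Arj}. Chen et al.\ \cite{Chen} obtain $\widetilde\Omega(\epsilon^{-3/2})$ with sample reuse and Hessian information. For function values, Xia and Yuan \cite{XY} prove $\Omega(d\epsilon^{-2})$ when only $F$ has a prescribed smoothness constant and $d$ is polynomially large. Zhang et al.\ \cite{Zhang} prove a related nonsmooth bound on balls in logarithmic dimension. None of these bounds describes the dependence on the input dimension. Our construction borrows hidden paths from \cite{Vav}, smooth gates and a bounded change of variables from \cite{Car}, and a reusable block of variables with one hidden direction per stage from \cite{XY}. Spreading a weak signal over all samples is familiar from finite sums; see \cite{Zhou} and its references.

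With visible inputs, the optimal randomized error for integrating a Lipschitz function from $n$ values is of order $n^{-1/2-1/m}$ \cite{Bak}. Nearest-neighbor control variates attain this rate \cite{Lel}. Neighbors, clusters and strata of visible data are used for optimization in \cite{Hof,AYS,JS}, and Faghri et al.\ \cite{Fag} propose clustering observed gradients. We know of no earlier guarantee that improves the exponent of $\epsilon$ in this way with hidden inputs.

Our estimator uses a multilevel decomposition \cite{Giles}. Its analysis combines a weighted-majority potential \cite{LW} with the girth argument for greedy graph spanners \cite{Alt}. The method for analytic inputs is related to reduced-basis control variates \cite{BL} and to Carath\'eodory sampling \cite{COA}. The bound on its number of rounds is an eluder-dimension argument \cite{RVR}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\nabla$ always refers to the decision variable. The average over a finite sample $S$ is $\avg_S$, and $\osc\phi=\sup\phi-\inf\phi$. Constants, including $c$ and $C$, may depend on the parameters $m,A,B,L,\Delta$ introduced below, but not on $d$, $\epsilon$ or the failure probability $p$. The symbol $\Ot$ also hides a power of $\log(2d/(\epsilon p))$, whose exponent may depend on $m$.

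\section{Preliminaries}\label{sec:prelim}
The input $\zeta$ has a Borel law $P$ on a metric space $(\Xi,\rho)$, and $f(0,\cdot)$ is integrable.

\begin{assum}\label{as:smooth}
We have $F(0)-\inf F\le\Delta$. Each $f(\cdot,\zeta)$ is twice differentiable, and for all $x,y,\zeta,\zeta'$,
\begin{align*}
\|\nabla f(x,\zeta)-\nabla f(y,\zeta')\|&\le L\bigl(\|x-y\|+\rho(\zeta,\zeta')\bigr),\\
\|\nabla^2 f(x,\zeta)-\nabla^2 f(y,\zeta')\|&\le L\bigl(\|x-y\|+\rho(\zeta,\zeta')\bigr).
\end{align*}
\end{assum}

\begin{assum}\label{as:dim}
The diameter of $\Xi$ is at most $1$. For each $a\in(0,1]$, the space $\Xi$ can be partitioned into at most $Aa^{-m}$ Borel cells of diameter at most $a$.
\end{assum}

The cube $[0,1]^m$, which we always equip with the maximum norm, satisfies Assumption~\ref{as:dim} with $A=2^m$. So does any subset of it, and $P$ need not have a density. The two assumptions imply the smoothness and variance assumptions of \cite{BK}, with gradient variance at most $L^2$.

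We use two oracles, both exact and both charging one unit per value.
\begin{itemize}
\item The \emph{seed oracle} holds hidden i.i.d.\ inputs $\zeta_1,\zeta_2,\dots\sim P$ and answers a query $(x,i)$ with $f(x,\zeta_i)$. The algorithm knows the constants in the assumptions, but not $\Xi$, $\rho$ or $P$. We identify a seed with its input in the analysis.
\item The \emph{input oracle} reveals $(\Xi,\rho,P)$ and answers any query $(x,\zeta)$ with $f(x,\zeta)$. It can simulate the seed oracle.
\end{itemize}

\begin{definition}
An output $x$ is an $\epsilon$-accurate solution if $\|\nabla F(x)\|^2\le\epsilon$ with probability at least $1-p$.
\end{definition}

For the upper bounds we divide $f$ by $L$ and take $L=1$ and $\epsilon<1$, which only affects constants. The difference \eqref{eq:cd} is then within $\nu^2\|u\|^3/6$ of $u^T\nabla f(x,\zeta)$.

We need three standard inequalities. Let $\bar X$ be the mean of $N$ i.i.d.\ copies of a random vector $X$ with $\|X\|\le1$. The Hilbert-space Bernstein inequality \cite{Pin} gives, with probability at least $1-2e^{-t}$,
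\begin{equation}\label{eq:bern}
\|\bar X-\E X\|\le\sqrt{2t\,\E\|X\|^2/N}+2t/N.
\end{equation}
For a scalar $X\in[0,1]$ this implies
\begin{equation}\label{eq:mult}
\tfrac12\E X-3t/N\le\bar X\le\tfrac32\E X+3t/N.
\end{equation}
If $u$ is uniform on $\{\pm1\}^d$, the Hoeffding and Paley--Zygmund inequalities give, for every $z\in\R^d$,
\begin{equation}\label{eq:rad}
\Prob(|u^Tz|>t\|z\|)\le2e^{-t^2/2},\qquad \Prob(|u^Tz|\ge\|z\|/2)\ge3/16 .
\end{equation}

\paragraph{The estimation problem.}
Let $m\ge2$, and fix a finite family $\Hc$ of $1$-Lipschitz maps $h:\Xi\to\R^d$. We receive at most $T$ requests $h\in\Hc$, each of which may depend on the whole past. For each we must estimate $\E h(\zeta)$ within $\eta\in(0,1/2]$.

In our application, $h$ is a scaled sample gradient or a scaled difference of two. By \eqref{eq:cd}, we can \emph{measure} $h(\zeta)$ at any seed with $4d$ evaluations, and $u^Th(\zeta)$ for $u\in\{\pm1\}^d$ with four. A measured value is a fixed Borel function of $\zeta$. We choose $\nu$ so that its error is at most the number $\iota$ below.

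Let $\Lambda$ be an integer with $\Lambda\ge C_0\log(2dT/(\eta p))$ and $\log|\Hc|\le d\Lambda$, where $C_0$ is a sufficiently large constant. Set
\begin{equation}\label{eq:param}
\delta=\eta^{2/(m+2)},\qquad n=\lceil\delta^{-m}\rceil,\qquad \iota=\eta/\Lambda^2 .
\end{equation}
Since $m\ge2$, we have $\delta^2\ge\eta$. We also have $\delta^2/\eta^2=\delta^{-m}$.

\paragraph{Probes and matches.}
At the start we draw $n$ seeds $\alpha_1,\dots,\alpha_n$, called \emph{anchors}. A \emph{batch for $h$} consists of $\Lambda$ \emph{probes}. Each probe is the measured value of $u^Th(\cdot)$ divided by $\Lambda$, with its own independent uniform $u\in\{\pm1\}^d$. A stored probe can be evaluated at any later seed. For a list $\Phi$ of probes, define
\[
D_\Phi(\zeta,\zeta')=\max\Bigl\{\delta,\ \max_{\phi\in\Phi}|\phi(\zeta)-\phi(\zeta')|\Bigr\},\qquad
Z_\Phi(\zeta)=\sum_{i=1}^nD_\Phi(\zeta,\alpha_i)^{-\Lambda},
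\]
with $D_\emptyset=\delta$. The \emph{match} $\pi_\Phi(\zeta)$ is a random anchor, equal to $\alpha_i$ with probability $D_\Phi(\zeta,\alpha_i)^{-\Lambda}/Z_\Phi(\zeta)$. With the anchors and probes held fixed, its quality is
\[
V_\Phi(h)=\E\|h(\zeta)-h(\pi_\Phi(\zeta))\|^2 .
\]

\paragraph{Levels and pools.}
Put $v_j=2^{-j}$. Let $J$ be the largest $j\ge0$ with $v_j\ge\Lambda^9\delta^2$, or $J=0$ if there is none. Then $\eta\le\delta^2\le v_J\le2\Lambda^9\delta^2$.

Each level $j=0,\dots,J$ has a list $\Phi_j$, initially empty. Write $\pi_j$ and $V_j$ for its match and quality, and set $\pi_{J+1}(\zeta)=\zeta$ and $V_{J+1}=0$. Level $j$ also has a \emph{pool} $S_j$ of $N_j$ new seeds. Each of them is stored with a draw of $\pi_j(\zeta)$ and a draw of $\pi_{j+1}(\zeta)$, independently across seeds. A \emph{subsample} consists of $s$ uniform draws, with replacement, from a pool. The sizes are
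\[
N_j=\lceil d\Lambda^4v_j/\eta^2\rceil,\qquad s=\lceil\Lambda^4v_J/\eta^2\rceil .
\]

\begin{test}[Matching Test]\label{test}
Draw a new subsample of $S_j$. Level $j$ passes if the measured average of $\|h(\zeta)-h(\pi_j(\zeta))\|^2$ over the subsample is at most $4v_j$.
\end{test}

A request $h$ is answered in three steps.
\begin{enumerate}
\item Measure $h$ at every anchor.
\item For $j=1,\dots,J$, repeat Test~\ref{test} until level $j$ passes. After each failure, append a new batch for $h$ to $\Phi_j$, and replace $S_{j-1}$ and $S_j$ by new pools.
\item Draw a new subsample $S'$ of $S_J$. With $X_j=h(\pi_{j+1}(\zeta))-h(\pi_j(\zeta))$, return the measured value of
\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^nh(\alpha_i)+\sum_{j=0}^{J-1}\avg_{S_j}X_j+\avg_{S'}X_J .
\end{equation}
\end{enumerate}
For $j<J$, the vector $X_j$ involves only anchor values. Averaging it over a large pool therefore needs no new evaluations.

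\section{Theoretical Results}\label{sec:theory}

\subsection{Convergence Results}
Throughout this subsection, Assumption~\ref{as:dim} holds with $m\ge2$. We first record the properties of batches and anchors that we use. Call a batch for $h$ \emph{faithful} if, for all $\zeta,\zeta'\in\Xi$,
\begin{equation}\label{eq:faith}
\frac{\|h(\zeta)-h(\zeta')\|}{2\Lambda}-\delta\le\max_{\phi\text{ in the batch}}|\phi(\zeta)-\phi(\zeta')|\le\rho(\zeta,\zeta')+\delta .
\end{equation}
Let $R(\zeta)=\min_i\rho(\zeta,\alpha_i)$. Call the anchors \emph{good} if $\E_\zeta(R(\zeta)+\delta)^2\le\Lambda^2\delta^2/8$.

\begin{lem}\label{lem:good}
A batch for a given $h$ is faithful with probability at least $1-e^{-\Lambda/8}$. The anchors are good with probability at least $1-e^{-\Lambda/8}$.
\end{lem}
\begin{proof}
Take a $\delta'$-net of $\Xi$ with $\delta'=\delta/(8\sqrt d)$ and $M\le A(\delta')^{-m}$ points. By \eqref{eq:rad}, every difference $z$ of values of $h$ at two net points satisfies
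\[
\|z\|/2\le\max_u|u^Tz|\le\Lambda\|z\|,
\]
where $u$ runs over the directions of the batch, except with probability
\[
M^2\bigl(2\Lambda e^{-\Lambda^2/2}+(13/16)^\Lambda\bigr)\le e^{-\Lambda/8}.
\]
Moving two arbitrary points to the net changes $z$ and $\rho$ by at most $2\delta'$, and $u^Tz$ by at most $2\sqrt d\,\delta'$. Measurement adds at most $2\iota\le\delta/2$. This proves \eqref{eq:faith}.

For each $a=2^k\delta<1$, $k\ge0$, take the partition in Assumption~\ref{as:dim}. A cell of mass at least $2\Lambda/n$ contains no anchor with probability at most $e^{-2\Lambda}$. Hence, with probability at least $1-e^{-\Lambda}$, all such cells at all these scales contain anchors. In that case
\[
P(R>a)\le2A\Lambda a^{-m}/n\le2A\Lambda(\delta/a)^2,
\]
where we used $m\ge2$. Therefore
\[
\E(R+\delta)^2\le4\delta^2+\sum_a9a^2P(R>a)\le4\delta^2+18A\Lambda\delta^2\lceil\log_2(1/\delta)\rceil\le\Lambda^2\delta^2/8.\qedhere
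\]
\end{proof}

The next lemma is the key step. It bounds the number of refinements for every sequence of requests.

\begin{lem}\label{lem:refine}
Suppose that the anchors are good and $v\ge\Lambda^9\delta^2$. Starting from the empty list, extend $\Phi$ repeatedly. Each extension appends a faithful batch for a $1$-Lipschitz map $h$ that satisfies $V_\Phi(h)\ge v$ just before the extension. Then there are at most $\Lambda^{3m+2}v^{-m/(m+2)}$ extensions.
\end{lem}
\begin{proof}
Consider one extension. For the random pair $(\zeta,\pi_\Phi(\zeta))$, put
\[
D=D_\Phi(\zeta,\pi_\Phi(\zeta)),\qquad Y=\|h(\zeta)-h(\pi_\Phi(\zeta))\|\le1 .
\]
By \eqref{eq:faith}, $Z_\Phi(\zeta)\ge(R(\zeta)+\delta)^{-\Lambda}$. Jensen's inequality gives
\[
\E[D^2\mid\zeta]\le\E[D^\Lambda\mid\zeta]^{2/\Lambda}=(n/Z_\Phi(\zeta))^{2/\Lambda}\le8(R(\zeta)+\delta)^2 ,
\]
so $\E D^2\le\Lambda^2\delta^2$. The event $Y<\Lambda^3D$ thus contributes at most $\Lambda^8\delta^2\le v/2$ to $\E Y^2\ge v$.

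On the complementary event, $Y\in[\delta,1]$, and at most $\Lambda$ dyadic intervals cover this range. So for some dyadic $a\le1$, with $b=a/\Lambda^3$, the event
\[
\mathcal E=\{a/2<Y\le a,\ D\le b\}\quad\text{satisfies}\quad\Prob(\mathcal E)\ge\frac{v}{2\Lambda a^2}.
\]
In particular $b\ge\delta$. Call one such $a$ the \emph{type} of the extension. By \eqref{eq:faith}, every pair in $\mathcal E$ is separated by some new probe $\phi$:
\begin{equation}\label{eq:sep}
|\phi(\zeta)-\phi(\pi_\Phi(\zeta))|\ge\frac a{4\Lambda}-\delta>3\Lambda b .
\end{equation}
We count the extensions of a fixed type $a$ in two ways.
\begin{enumerate}
\item \textit{Potential.} An extension increases no term of $Z_\Phi(\zeta)$. By \eqref{eq:sep}, it at least halves each term that corresponds to a pair in $\mathcal E$. Hence $Z_\Phi(\zeta)$ is multiplied by at most $1-\Prob(\mathcal E\mid\zeta)/2$, and $\E\log Z_\Phi(\zeta)$ drops by at least $v/(4\Lambda a^2)$. We always have $n2^{-\Lambda}\le Z_\Phi\le n\delta^{-\Lambda}$, so the total drop is at most $\Lambda^2$. There are at most $4\Lambda^3a^2/v$ extensions of type $a$.

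\item \textit{Girth.} Partition $\Xi$ into $M\le Ab^{-m}$ cells of diameter at most $b$. For each extension of type $a$, choose one pair in $\mathcal E$ and join its two cells by an edge.

Suppose that this multigraph has at least $2M$ edges. Then it has a cycle of length $k\le2\log_2M+2\le\Lambda$, counting loops and double edges as cycles. Indeed, if the graph is simple, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree three. Breadth-first search in that subgraph finds such a cycle.

Take the earliest edge of the cycle, and the probe $\phi$ that separates its pair as in \eqref{eq:sep}. This probe is already in the list when each other edge of the cycle is created. It therefore differs by at most $b$ across each of those pairs. Within a cell it varies by at most $b+\delta\le2b$. Going around the cycle shows that $\phi$ differs by at most $3kb\le3\Lambda b$ across the earliest pair, contrary to \eqref{eq:sep}. There are fewer than $2A\Lambda^{3m}a^{-m}$ extensions of type $a$.
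\end{enumerate}
Finally,
\[
\min\{a^2/v,\ a^{-m}\}\le(a^2/v)^{m/(m+2)}(a^{-m})^{2/(m+2)}=v^{-m/(m+2)},
\]
and there are at most $\Lambda$ types.
\end{proof}

Both counts are needed. The first is weak when large errors affect few seeds, and the second is weak when small errors affect many. Their combination makes it affordable to redraw the pools after every refinement, which in turn protects the estimator against adaptive requests.

\begin{lem}\label{lem:est}
With probability at least $1-p$, all requests are answered within $\eta$, and the total number of evaluations is at most
\begin{equation}\label{eq:cost}
\Lambda^{C}\,d\,(T+1/\eta)\,\eta^{-2m/(m+2)} .
\end{equation}
\end{lem}
\begin{proof}
We require the following of the random steps.
\begin{itemize}
\item The anchors are good, and each batch is faithful.
\item Each new pool $S_j$ satisfies, for \emph{all} $h\in\Hc$ and with $t=2d\Lambda$, inequality \eqref{eq:bern} for $X_j$ and inequality \eqref{eq:mult} for $\|h(\zeta)-h(\pi_j(\zeta))\|^2$.
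\item Each subsample satisfies the same two inequalities relative to its pool, for the current $h$ and with $t=\Lambda$.
\end{itemize}
The lists $\Phi_j$ and $\Phi_{j+1}$ stay fixed during the life of $S_j$, so the second requirement is well defined. Given everything drawn earlier, each step violates its requirement with probability at most $e^{-\Lambda/8}$. This follows from Lemma~\ref{lem:good} and from $4|\Hc|e^{-2d\Lambda}\le4e^{-\Lambda}$. We now examine the run up to the first violation.

\textit{Tests.} Let $\widehat V$ be the statistic in Test~\ref{test}. Apply \eqref{eq:mult} to the pool and to the subsample. The measurement error in $\widehat V$ is at most $5\iota$, and $v_j\ge v_J\ge\eta$, so
\[
\tfrac14V_j(h)-v_j\le\widehat V\le\tfrac94V_j(h)+v_j .
\]
A failure implies $V_j(h)\ge v_j$, and a pass implies $V_j(h)\le20v_j$. By Lemma~\ref{lem:refine}, level $j$ fails at most
\[
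\ell_j=\Lambda^{3m+2}v_j^{-m/(m+2)}\le\Lambda^{3m+2}/\eta
\]
times in the whole run. The number of random steps is therefore at most $\Lambda^C(T+1/\eta)$. For large $C_0$, the probability that a violation ever occurs is at most $p$. Assume that none does.

\textit{Accuracy.} The quality $V_j(h)$ depends on no list other than $\Phi_j$, and $V_0(h)\le1$. So after step~2 we have $V_j(h)\le20v_j$ at every level, and
\[
\E\|X_j\|^2\le2V_j(h)+2V_{j+1}(h)\le60v_j .
\]
The list $\Phi_0$ stays empty, so $\pi_0$ is uniform on the anchors. Telescoping gives
\[
\E h(\zeta)=\frac1n\sum_ih(\alpha_i)+\sum_{j=0}^J\E X_j .
\]
By \eqref{eq:bern}, each pool average is within $20\eta\Lambda^{-3/2}$ of $\E X_j$. By \eqref{eq:mult}, $\avg_{S_J}\|X_J\|^2\le31v_J$, so the subsample $S'$ adds an error of at most $10\eta\Lambda^{-3/2}$. Measurement adds at most $(2J+3)\iota$. Since $J+1\le\Lambda$, the total error is at most $\eta$.

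\textit{Cost.} We suppress powers of $\Lambda$. Both $n$ and $s$ are of order $\eta^{-2m/(m+2)}$. There are $T+1/\eta$ tests and answers, each costing $d(n+s)$. Evaluating all probes at all anchors costs $n/\eta$. The pool $S_j$ is drawn $\ell_j$ times, and each of its seeds needs $\ell_j$ probe values. This costs
\[
\ell_j^2N_j=d\,\eta^{-2}v_j^{-(m-2)/(m+2)}\le d\,\eta^{-2-(m-2)/(m+2)}=d\,\eta^{-1-2m/(m+2)},
\]
because $v_j\ge\eta$. Summing over the levels proves \eqref{eq:cost}.
\end{proof}

Once $T\ge1/\eta$, the cost per request is $d\eta^{-2m/(m+2)}$ up to logarithms. This is the cost of stratified sampling with visible inputs.

\subsection{Complexity Results}
We now place the estimator inside a normalized gradient method.

\begin{thm}[Complexity]\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:dim} hold with $m\ge2$. With the seed oracle, an $\epsilon$-accurate solution can be found in $\Oc(\epsilon^{-1})$ iterations and
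\[
\Ot\bigl(d\,\epsilon^{-\frac32+\frac2{m+2}}\bigr)
\]
evaluations. For fixed $m$, the number of arithmetic operations is polynomial in $d$, $1/\epsilon$ and $\log(1/p)$.
\end{thm}
\begin{proof}
Let $\gamma=\sqrt\epsilon/5$, $K=\lceil2\Delta/\gamma^2\rceil$ and $x_0=0$. At iteration $k\le K$, compute an estimate $g_k$ of $\nabla F(x_k)$ as described below. Return $x_k$ if $\|g_k\|\le4\gamma$ or $k=K$. Otherwise, let $x_{k+1}$ be a nearest point of the lattice $(\gamma/(2\sqrt d))\Z^d$ to
\[
x_k-\tfrac34\gamma\,g_k/\|g_k\| .
\]
Rounding moves a point by at most $\gamma/4$. Hence $\|x_{k+1}-x_k\|\le\gamma$ and $g_k^T(x_{k+1}-x_k)\le-2\gamma^2$.

If $\|g_k-\nabla F(x_k)\|\le\gamma$, the step changes $F$ by at most $-2\gamma^2+\gamma^2+\gamma^2/2=-\gamma^2/2$. There cannot be $K+1$ such steps. So if all estimates have this accuracy, some $k\le K$ has $\|g_k\|\le4\gamma$, and the output satisfies $\|\nabla F\|\le5\gamma=\sqrt\epsilon$.

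Put $I=\lceil\log_2(1/\gamma)\rceil$. Run $I+1$ copies of the estimator, where copy $i\in\{0,\dots,I\}$ has accuracy $\eta_i=2^{-i}/(I+1)$ and failure probability $p/(I+1)$. At iteration $k$, let $i\le I$ be the largest integer such that $2^i$ divides $k$. Send the following request $h$ to copy $i$, and form $g_k$ from its answer $\widehat\mu$:
\[
\begin{array}{lll}
i<I:&h=\bigl(\nabla f(x_k,\cdot)-\nabla f(x_{k-2^i},\cdot)\bigr)/(2^i\gamma),&g_k=g_{k-2^i}+2^i\gamma\,\widehat\mu,\\[3pt]
i=I:&h=\nabla f(x_k,\cdot)/(2^I\gamma),&g_k=2^I\gamma\,\widehat\mu .
\end{array}
\]
The second request is $1$-Lipschitz because $2^I\gamma\ge1$. The first is $1$-Lipschitz because $\|x_k-x_{k-2^i}\|\le2^i\gamma$ and the Hessian is $1$-Lipschitz in $\zeta$.

All iterates are lattice points in the ball of radius $K\gamma$. The requests to each copy thus belong to a fixed family of $1$-Lipschitz maps with $\log|\Hc|\le2d\log(4K\sqrt d+1)$. Lemma~\ref{lem:est} applies with $\Lambda=\Ot(1)$.

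The index $i$ strictly increases along the recursion that defines $g_k$. So $g_k$ is a sum of at most $I+1$ terms, each with error at most $2^i\gamma\eta_i=\gamma/(I+1)$. This is the required accuracy.

Copy $i$ receives at most $1+K2^{-i}$ requests, and $2^i\le2/\gamma$. By \eqref{eq:cost}, its cost is
\[
\Ot\bigl(d(K2^{-i}+2^i)2^{2im/(m+2)}\bigr)=\Ot\bigl(d\gamma^{-2}2^{i(m-2)/(m+2)}\bigr)=\Ot\bigl(d\gamma^{-3+4/(m+2)}\bigr).
\]
We halt if this budget is exceeded. All other computations are sums and comparisons over anchors, probes and pools, which have polynomial size.
\end{proof}

\subsection{Lower Bounds}
We next show that access to the inputs cannot improve this rate.

\begin{thm}[Optimality]\label{thm:lower}
Fix an integer $m\ge1$ and $L,\Delta>0$, and let $P$ be uniform on $[0,1]^m$. There are $c,C>0$ with the following property. Let $\epsilon\le c$ and $d\ge C\log(1/\epsilon)$, and consider a randomized algorithm that makes at most
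\[
c\,d\,\epsilon^{-\frac32+\frac2{m+2}}
\]
queries to the input oracle. Then on some problem satisfying Assumption~\ref{as:smooth}, its output satisfies $\|\nabla F\|^2\le\epsilon$ with probability at most $1/4$.
\end{thm}
\begin{proof}
\textit{Construction.} For an integer $k\ge2$, put
\[
n=k^m,\qquad K=\lceil k\sqrt n\,\rceil,\qquad b=\lfloor(d-1)/4\rfloor .
\]
Write $x=(\tau,z_0,z_1,z_2,z_3)$ with $\tau\in\R$ and $z_i\in\R^b$, ignoring any remaining coordinates. For $t\in\Z$, let $z_t$ mean $z_{t\bmod4}$.

Fix a smooth density $\varphi$ with support in $(0,1)^m$. For $1\le t\le K$ and $j\in\{0,\dots,k-1\}^m$, draw independent vectors $w_{t,j}\sim\mathcal N(0,I_b/b)$, and set
\[
U_t(\zeta)=\sqrt n\sum_j\varphi(k\zeta-j)\,w_{t,j},\qquad \bar U_t=\E_\zeta U_t(\zeta)=\frac1{\sqrt n}\sum_jw_{t,j}.
\]
At most one term of $U_t(\zeta)$ is nonzero. Call the draw \emph{regular} if all $w_{t,j}$ and $\bar U_t$ have norms in $[1/2,2]$. This fails with probability at most $2K(n+1)e^{-cb}$.

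Let $\sigma(z)=z/\sqrt{1+\|z\|^2}$. Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $1\le t\le K$, define
\[
a_t=\bar U_t^T\sigma(z_t),\qquad r_t=\Gamma(8a_t),\qquad q_t=\Gamma(16a_t).
\]
Put $r_t=q_t=1$ for $t\le0$, and $r_t=q_t=0$ for $t>K$. Note that $r_t>0$ implies $q_t=1$.

Choose smooth $\theta,\omega:\R\to[0,1]$ as follows. The support of $\theta$ lies in $(-1,1)$, and $\sum_{t\in\Z}\theta(\tau-t)=1$. The support of $\omega$ lies in $(-2,2)$, and $\omega=1$ on $[-1,1]$. With
\[
\bar r=\sum_{t\in\Z}\theta(\tau-t)r_t,\qquad \bar q=\sum_{t\in\Z}\omega(\tau-t)q_t,
\]
define
\begin{equation}\label{eq:hard}
\psi(x,\zeta)=C_1\tau(1-2\bar r)-\bar q\sum_{t=1}^K\omega(\tau-t)\bigl(2+U_t(\zeta)^T\sigma(z_t)\bigr)+\frac1{64}\sum_{i=0}^3\|z_i\|^2 .
\end{equation}
Its mean $\Psi$ is obtained by replacing $U_t(\zeta)^T\sigma(z_t)$ with $a_t$. Each sum over $t$ has at most four nonzero terms. For regular draws, the $\tau$-derivative of the middle term of $\Psi$ is therefore bounded by an absolute constant. We take $C_1$ to be that constant plus one.

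\textit{Admissibility.} Let the draw be regular. We have $\bar r=1$ for $\tau\le0$ and $\bar r=0$ for $\tau\ge K+1$. Hence $\Psi(0)\le0$ and $\Psi\ge-C_1(K+1)-64$.

The derivatives of $\sigma$ of each order have operator norms bounded independently of $b$. So the second and third $x$-derivatives of $\psi$ are $\Oc(K+\sqrt n)=\Oc(K)$. The gradient and Hessian of $\psi$ are affine in the $U_t(\zeta)$ with bounded coefficients, and each $U_t$ is $\Oc(k\sqrt n)$-Lipschitz. Thus $f=c_1\psi/K$ satisfies Assumption~\ref{as:smooth} for a small constant $c_1>0$.

\textit{Stationary points.} We claim that, for a regular draw,
\begin{equation}\label{eq:end}
\|\nabla\Psi(x)\|<1/128\quad\Longrightarrow\quad|\tau-K|<1\ \text{ and }\ q_K=1 .
\end{equation}
Let $\mathcal T=\{t\in\Z:|\tau-t|<1\}$. If $r_t=0$ on $\mathcal T$, then $\bar r=\partial_\tau\bar r=0$ and $\partial_\tau\Psi\ge1$. So some $t^*\in\mathcal T$ has $r_{t^*}>0$, and consequently $\bar q\ge1$.

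Take any $t\in\mathcal T$ with $1\le t\le K$, so that $\tau>0$. Other indices congruent to $t$ modulo $4$ lie outside both windows. Thus $z_t$ enters $\Psi$ only through $a_t$ and the quadratic term. The first two terms of $\Psi$ are nonincreasing in $a_t$, and the second has derivative at most $-\bar q\le-1$. It follows that
\[
\nabla_{z_t}\Psi=z_t/32-\mu\,\nabla\sigma(z_t)\bar U_t\quad\text{for some }\mu\ge1 .
\]
Lemma~\ref{lem:align} in the appendix gives $a_t\ge1/4$, and so $r_t=1$.

If $\tau\le K$, we conclude that $r_t=1$ on all of $\mathcal T$. Then $\bar r=1$, $\partial_\tau\bar r=0$ and $\partial_\tau\Psi\le-1$, a contradiction. Hence $\tau>K$, which forces $t^*=K$ and proves \eqref{eq:end}.

\textit{Information.} Put $Q=nb/4096$. Suppose that the algorithm makes $W\le KQ/12$ queries, and regard its output as query $W+1$. Say that a query \emph{hits} $t$ if $|\tau-t|<2$ and $q_t>0$. Say that it \emph{reads} $t\in\{1,\dots,K\}$ if $|\tau-t|<2$ and it hits some index. For $1\le t\le K$, let $\mathcal B_{t,l}$ be the event that query $l$ is the first to hit $t$ and that at most $Q$ earlier queries read $t$.

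To bound its probability, condition on all $w_{t',j}$ with $t'\ne t$. Simulate the algorithm with $r_t$ and $q_t$ replaced by zero. A simulated query that reads $t$ needs a single linear measurement $\sigma(z_t)^Tw_{t,j}$. Any other query needs none, because $\bar q\,\omega(\tau-t)=0$. Stop at query $l$ and return its $\sigma(z_t)$, or return zero if more than $Q$ measurements would be needed first.

The simulation agrees with the true run until the first hit of $t$. On $\mathcal B_{t,l}$, the returned vector therefore has inner product greater than $1/16$ with $\bar U_t$. Lemma~\ref{lem:gauss} in the appendix gives
\[
\Prob(\mathcal B_{t,l})\le2e^{-b/8192}.
\]

Suppose that none of these events occurs and that $K$ is hit. Every positive index $t$ that is hit was read more than $Q$ times before its first hit. Any one of those reads hits an index $t'$ with $|t'-t|\le3$, whose first hit thus precedes that of $t$. Starting from $K$, we obtain a sequence of distinct indices that moves by at most three at a time and ends at a nonpositive index. So at least $K/3$ indices are read more than $Q$ times. A query reads at most four indices, which gives $W>KQ/12$, a contradiction. Hence
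\[
\Prob(K\text{ is hit})\le2K(W+1)e^{-b/8192}.
\]

\textit{Parameters.} Take the largest $k$ with $c_1/(128K)>\sqrt\epsilon$. Then $K=\Theta(\epsilon^{-1/2})$, $n=\Theta(\epsilon^{-m/(m+2)})$ and
\[
KQ=\Theta\bigl(d\,\epsilon^{-3/2+2/(m+2)}\bigr).
\]
For $d\ge C\log(1/\epsilon)$, the draw is regular with probability at least $1/2$, and $K$ is hit with probability at most $1/8$. By \eqref{eq:end}, success on a regular draw requires a hit of $K$. Some regular draw therefore has success probability at most $1/4$.
\end{proof}

Two further bounds put Theorem~\ref{thm:lower} in context. First, take $K=\lceil\sqrt n\,\rceil$ in the same proof. The Lipschitz bounds in $\zeta$ are lost, but those in $x$ remain, and the gradient variance stays bounded. The resulting bound is $\Omega(dK^3)=\Omega(d\epsilon^{-3/2})$. So under the assumptions of \cite{BK} alone, the rate of \cite{Fang,Ji} cannot be improved.

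Second, the seed oracle needs $\Omega(\epsilon^{-1})$ evaluations for all $d,m\ge1$ and $p\le1/4$. Take $f(x,\zeta)=c(\|x\|^2/2-\zeta^{(1)}x^{(1)})$, where the first coordinate $\zeta^{(1)}$ is Bernoulli with mean $1/2\pm2\sqrt\epsilon/c$ and the others are zero. The two possible gradients differ by $4\sqrt\epsilon$ everywhere, so an $\epsilon$-accurate solution identifies the sign. Each seed contributes Kullback--Leibler divergence $\Oc(\epsilon)$, and Pinsker's inequality gives the claim.

\subsection{Results for Analytic Inputs}
The last example is linear in the input. We now show that its lower bound is attained, up to logarithms and a lower-order term, under the following condition.

\begin{assum}\label{as:analytic}
We have $\Xi=[0,1]^m$. For every $x$, unit vector $u$ and integer $k\ge1$, the function $u^T\nabla f(x,\cdot)$ is uniformly within $Be^{-k/B}$ of a polynomial of degree at most $k$.
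\end{assum}

Under Assumption~\ref{as:smooth}, this holds if $f$ is a polynomial of fixed degree in $\zeta$. By Bernstein's approximation theorem, it also holds if $\nabla f(x,\cdot)-\nabla f(x,0)$ extends holomorphically to a fixed complex neighborhood of the cube with a uniform bound.

\begin{thm}[Analytic Inputs]\label{thm:analytic}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:analytic} hold. With the seed oracle, an $\epsilon$-accurate solution can be found in $\Ot(\epsilon^{-1}+d^2\epsilon^{-3/4})$ evaluations.
\end{thm}
\begin{proof}
Put $\gamma=\sqrt\epsilon/4$ and $\iota=c_2(\gamma/d)^2$, where $c_2$ is a small constant. Let $\mathcal P$ be a space of polynomials that approximates every function in Assumption~\ref{as:analytic} within $\iota$. Its dimension is $n=\Oc(\log^m(1/\iota))$.

\textit{One sample.} Draw a set $S$ of $N$ seeds, and let $F_S=\avg_Sf$. Each $u^T\nabla f(x,\cdot)$ with $\|u\|=1$ has oscillation at most $1$. Its approximating polynomial thus has variance at most $1$. Expanding in an $L^2(P)$-orthonormal basis of centered polynomials gives
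\[
\E\sup_x\|\nabla F_S(x)-\nabla F(x)\|\le2\iota+\sqrt{n/N}.
\]
Changing one seed changes the supremum by at most $1/N$. By McDiarmid's inequality, some $N=\Ot(\gamma^{-2})$ ensures, with probability at least $1-p/2$, that
\begin{equation}\label{eq:unif}
\sup_x\|\nabla F_S(x)-\nabla F(x)\|\le\gamma/4 .
\end{equation}
Assume this from now on.

\textit{Rounds.} Keep a list $\Phi$ of scalar functions whose values on $S$ are known, initially empty. At the start of a round, use Carath\'eodory's theorem to choose probability weights $w$ on at most $|\Phi|+1$ seeds of $S$ such that
\[
\mu(\phi):=\sum_{\zeta\in S}w_\zeta\phi(\zeta)-\avg_S\phi=0\qquad\text{for all }\phi\in\Phi .
\]
Set $F_w=\sum_\zeta w_\zeta f(\cdot,\zeta)$ and $G(x)=F_w(x)+\gamma\sqrt{1+\|x\|^2}$. The Hessian of $G$ has a bounded Lipschitz constant. By Lemma~\ref{lem:tr} in the appendix, $\Oc(d^2\gamma^{-3/2})$ values of $G$ yield a point $x$ of one of two kinds.
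\begin{enumerate}
\item \textit{$G(x)<G(0)-\Delta-\gamma$.} Then $F_w(x)-F_w(0)<-\Delta-\gamma\|x\|$. On the other hand, \eqref{eq:unif} gives $F_S(x)-F_S(0)\ge-\Delta-\gamma\|x\|/4$. So $\phi=(f(x,\cdot)-f(0,\cdot))/\|x\|$ satisfies $|\mu(\phi)|>\gamma/4$. Evaluate it on $S$ and append it to $\Phi$.
\item \textit{$\|\nabla G(x)\|\le\gamma$.} Draw $\Lambda$ independent uniform directions in $\{\pm1\}^d$. For each, evaluate the difference \eqref{eq:cd} on $S$, with $\nu$ chosen so that its error is at most $\iota$. If one of these functions has $|\mu(\phi)|>\gamma/4$, append it to $\Phi$. Otherwise return $x$.
\end{enumerate}
In the second case, suppose that $\|\nabla F_w(x)-\nabla F_S(x)\|>\gamma$. By \eqref{eq:rad}, the round returns $x$ with probability at most $(13/16)^\Lambda$. Apart from such events, the returned point satisfies
\[
\|\nabla F(x)\|\le\|\nabla G(x)\|+\gamma+\gamma+\gamma/4\le\sqrt\epsilon .
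\]

\textit{Number of rounds.} Let $\phi_t$ be the function appended in round $t$, and let $\mu_t$ be the functional of that round. Each $\phi_t$ is an average of unit directional derivatives, or an approximate derivative along a vector of norm $\sqrt d$. It is therefore within $\iota'=2\sqrt d\,\iota$ of some $\chi_t\in\mathcal P$ with $\osc\chi_t\le2\sqrt d$. Since $\mu_t$ is a difference of probability measures, $|\mu_t(\chi)|\le\osc\chi$ for every $\chi$. Moreover,
\[
|\mu_t(\chi_t)|\ge\gamma/4-2\iota',\qquad|\mu_t(\chi_{t'})|\le2\iota'\quad(t'<t).
\]

Let $\ell=\lceil Cn\log(nd/\gamma)\rceil$. This is $\Oc(\log^{m+1}(1/\iota))$, so a small enough $c_2$ gives $2\ell\iota'\le\gamma/8$. Suppose that $\ell$ functions are appended, and consider the $2^\ell$ subset sums of $\chi_1,\dots,\chi_\ell$. Any two of them differ by at least $\gamma/8$ in oscillation. To see this, apply $\mu_t$ to their difference, where $t$ is the largest index at which the subsets differ.

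Oscillation is a norm on $\mathcal P$ modulo constants, and all the sums have norm at most $2\sqrt d\,\ell$. Comparing volumes yields $2^\ell\le(1+32\sqrt d\,\ell/\gamma)^n$, which is false for large $C$. So there are at most $\ell=\Ot(1)$ rounds.

Take $\Lambda=\lceil5\log(2\ell/p)\rceil$, so that the total failure probability is at most $p$, and halt after $\ell$ rounds in any case. Each round costs $\Oc(\Lambda N+\ell d^2\gamma^{-3/2})$ evaluations, which proves the bound.
\end{proof}

Table~\ref{tab} collects the results. Its row for $m=1$ uses the fact that Assumption~\ref{as:dim} with $m=1$ implies it with $m=2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Evaluations needed with the seed oracle to reach $\|\nabla F\|^2\le\epsilon$, for small $\epsilon$ and $p=1/4$. Lower bounds containing $d$ require $d\ge C\log(1/\epsilon)$.}\label{tab}
\begin{tabular}{|l|c|c|}
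\hline
Dependence on the input&Upper bound&Lower bound\\\hline
Bounded variance only&$\Oc(d\epsilon^{-2})$ \cite{BK}, $\Oc(d\epsilon^{-3/2})$ \cite{Fang,Ji}&$\Omega(d\epsilon^{-3/2})$\\
Lipschitz on $[0,1]^m$, $m\ge2$&$\Ot(d\epsilon^{-3/2+2/(m+2)})$&$\Omega(d\epsilon^{-3/2+2/(m+2)})$\\
Lipschitz on $[0,1]$&$\Ot(d\epsilon^{-1})$&$\Omega(\epsilon^{-1}+d\epsilon^{-5/6})$\\
Analytic on $[0,1]^m$&$\Ot(\epsilon^{-1}+d^2\epsilon^{-3/4})$&$\Omega(\epsilon^{-1})$\\\hline
\end{tabular}
\end{table}

\section{Final Remarks}\label{sec:final}
Common random numbers are normally used to compare nearby points under one seed. They also let an algorithm compare different seeds, and what it learns can be reused along the whole optimization path. For jointly Lipschitz gradients and Hessians, with $m\ge2$ bounded inputs and $d\ge C\log(1/\epsilon)$, this recovers the full worst-case benefit of controlling the inputs, up to logarithms.

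Several questions remain. We have not determined the optimal dependence on $d$ for $m=1$, or the optimal second term in Theorem~\ref{thm:analytic}. Orders of smoothness in $\zeta$ between Lipschitz and analytic are open, because the girth argument does not directly extend to higher-order interpolation. Our upper bounds assume exact function values, and their logarithmic factors have exponents that grow with $m$. We have not tested the methods numerically.

\appendix
\section{Appendix}

\subsection{Auxiliary Results for Theorem~\ref{thm:lower}}
\begin{lem}\label{lem:align}
Let $1/2\le\|U\|\le2$, $\mu\ge1$ and $g=z/32-\mu\nabla\sigma(z)U$. If $U^T\sigma(z)<1/4$, then $\|g\|\ge1/128$.
\end{lem}
\begin{proof}
Write $\sigma=\sigma(z)$, $a=U^T\sigma$ and $\lambda=\sqrt{1+\|z\|^2}$. Then $\|\sigma\|^2=1-\lambda^{-2}$ and
\[
g=\Bigl(\frac\lambda{32}+\frac{\mu a}\lambda\Bigr)\sigma-\frac\mu\lambda U .
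\]
If $\lambda\le2$, the bound $a^2\le\|U\|^2(1-\lambda^{-2})$ gives
\[
-U^Tg=\frac\mu\lambda(\|U\|^2-a^2)-\frac{\lambda a}{32}\ge\frac1{32}-\frac1{64},
\]
so $\|g\|\ge1/128$. If $\lambda>2$ and $a\le0$, then
\[
\sigma^Tg=\lambda\|\sigma\|^2/32-\mu a/\lambda^3\ge3/64 .
\]
If $\lambda>2$ and $0<a<1/4$, the component of $g$ orthogonal to $U$ has norm at least
\[
\frac\lambda{32}\sqrt{\|\sigma\|^2-a^2/\|U\|^2}\ge\frac1{16\sqrt2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:gauss}
Let $w_1,\dots,w_n$ be independent $\mathcal N(0,I_b/b)$ vectors, and let $U=n^{-1/2}\sum_jw_j$. A randomized procedure makes at most $Q=nb/4096$ adaptive linear measurements, each of a single $w_j$. It returns a vector $y$ with $\|y\|\le1$. Then $\Prob(U^Ty>1/16)\le2e^{-b/8192}$.
\end{lem}
\begin{proof}
Fix the internal randomness. Discarding redundant measurements, we may assume that measurement $l$ uses a unit vector $e_l$ orthogonal to all earlier ones for the same $j$. Its outcome $\xi_l$ is then $\mathcal N(0,1/b)$ given the past. Put
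\[
M=n^{-1/2}\sum_l\xi_le_l,\qquad V=n^{-1}\sum_le_le_l^T ,
\]
so that $0\preceq V\preceq I$ and $\tr V\le Q/n$. Given all outcomes, $U$ is Gaussian with mean $M$ and covariance $(I-V)/b$. Hence
\[
\Prob((U-M)^Ty>1/32)\le e^{-b/2048}.
\]

For each fixed $g\in\R^b$, successive conditioning gives $\E\exp(\sqrt b\,g^TM-g^TVg/2)=1$. Following the method of mixtures \cite{PKL}, we average over $g\sim\mathcal N(0,I)$:
\[
1=\E\Bigl[\det(I+V)^{-1/2}\exp\bigl(\tfrac b2M^T(I+V)^{-1}M\bigr)\Bigr]\ge e^{-Q/(2n)}\,\E e^{b\|M\|^2/4}.
\]
Markov's inequality yields $\Prob(\|M\|>1/32)\le e^{-b/8192}$, and the two bounds prove the lemma.
\end{proof}

\subsection{Auxiliary Result for Theorem~\ref{thm:analytic}}
\begin{lem}\label{lem:tr}
Let $G:\R^d\to\R$ have an $M$-Lipschitz Hessian, where $M$ is a constant, and let $\gamma\in(0,1)$. With $\Oc(d^2\gamma^{-3/2})$ values of $G$, one can find a point $x$ and certify that $\|\nabla G(x)\|\le\gamma$ or that $G(x)<G(0)-\Delta-\gamma$.
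\end{lem}
\begin{proof}
Put $r=\sqrt{\gamma/(8M+16)}$ and start at $x=0$. Central differences with $\Oc(d^2)$ values give a vector $g$ and a symmetric matrix $H$ within $r^2$ and $r$ of the gradient and Hessian at $x$. For $\|s\|\le r$, we then have
\[
\|\nabla G(x+s)-g-Hs\|\le\gamma/8,\qquad|G(x+s)-G(x)-g^Ts-\tfrac12s^THs|\le\gamma r/8 .
\]
Let $s$ minimize $g^Ts+\frac12s^THs$ over $\|s\|\le r$. By the trust-region optimality conditions \cite{CGT}, there is $\lambda\ge0$ with $g+Hs=-\lambda s$, $H+\lambda I\succeq0$ and $\lambda(r-\|s\|)=0$. In particular, the minimum value is at most $-\lambda r^2/2$.

If $\lambda r\le\gamma/2$, then $\|\nabla G(x+s)\|\le\gamma$ and we stop. Otherwise $G(x+s)\le G(x)-\gamma r/8$, and we move to $x+s$. After $\Oc(\gamma^{-3/2})$ such moves, the second alternative holds.
\end{proof}

\end{document}
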